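# Root-N spike-triggered analysis for arbitrary nonlinearities: a sharp condition on the stimulus density

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the $m$-dimensional feature space of a linear–nonlinear (LN) neuron when the stimulus density is unknown and the nonlinearity is an arbitrary measurable function. Paninski (2003) proved consistency at this level of generality, but needed a smooth nonlinearity to obtain the rate $N^{-1/2}$. We construct an estimator which converges at the rate $N^{-1/2}$ with no regularity of the nonlinearity, provided that the stimulus density has Hölder exponent $\alpha>\max\{1/4,(m-1)/2\}$. This condition does not involve the dimension of the stimulus. The threshold is sharp for every $m$: below it, the minimax error is larger by a power of $N$. For $m\le2$ we find the minimax exponent for every $\alpha$, and show that the rate $N^{-1/2}$ also fails at the threshold itself.

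## 1. Introduction

A common way to say what a neuron responds to is to name a few linear features of the stimulus and let the firing probability be an unspecified function of them. This is the LN model, known in statistics as the multi-index model:

$$p(\text{spike}\mid x)=F(x)=f(P_Kx),\qquad x\in\mathbb R^d. \tag{1}$$

Here $P_K$ is the orthogonal projection onto a subspace $K$ of dimension $m<d$, and $f$ is measurable with values in $[0,1]$. The object of interest is $K$. Both $f$ and the stimulus density $p$ are unknown.

Paninski (2003) introduced a $\phi$-divergence estimator of $K$ and proved two central results about it. It is consistent for essentially any $f$ when $p$ is positive (his theorem 5). Its jackknifed version converges at the rate $N^{-1/2}$ under smoothness conditions on $f$ and $p$ (his theorem 8). These conditions exclude even a step nonlinearity. We ask when the rate of the second theorem is available for all the nonlinearities of the first.

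The classical $N^{-1/2}$ results for general $p$ also assume that $f$ is smooth (Powell *et al* 1989, Ichimura 1993, Hristache *et al* 2001; see Dalalyan *et al* 2008 for several indices). The work closest to ours reweights the data by $1/p$:

- Newey and Ruud (2005) and Delyon and Portier (2013) use kernel estimates of $p$ in all $d$ dimensions.
- Yuan *et al* (2023) obtain the rate $N^{-1/2}$ for every $m$, with $p$ known and $f$ differentiable.
- Saidi and Kuchibhotla (2026) allow $f$ of bounded variation in a localized single-index problem, with more than two derivatives of $p$.
- The higher-order influence functions of Robins *et al* (2008) estimate reweighted averages at the rate $N^{-1/2}$ when the smoothness exponents of the regression function and the weight sum to more than $d/2$. If $f$ has no smoothness, this asks for more than $d/2$ derivatives of $p$.

Our main result is that the critical number of derivatives of $p$ is

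$$\alpha_m\equiv\max\Big\{\frac14,\ \frac{m-1}{2}\Big\},$$

whatever the value of $d$. Above $\alpha_m$, the rate $N^{-1/2}$ is attainable for every measurable nonlinearity, uniformly over cells with a given strength of tuning. Below $\alpha_m$, no estimator has this property. To our knowledge, neither statement was known, even for $m=1$.

## 2. Notation; outline

We observe $N$ i.i.d. pairs $(x_i,Y_i)$ from (1), where $Y_i\in\{0,1\}$ indicates a spike. The dimensions $1\le m<d$ are fixed and known. We measure error by the sine of the largest canonical angle,

$$\operatorname{Error}(\hat K)=\|P_{\hat K}-P_K\|,$$

and use the same distance between any two $m$-dimensional subspaces. Let $B_t$ be the open ball of radius $t$ about the origin. Let $C^\alpha$ be the Hölder space, with Lipschitz derivatives of order $\alpha-1$ when $\alpha$ is an integer.

A uniform bound requires a measure of how strongly the cell is tuned. Paninski (2003, theorem 10) showed that $\phi$-divergences cannot serve this purpose. We use

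$$\operatorname{tun}(F,K)\equiv\min_{v\in K,\,|v|=1}\ \sup\Big\{\int F\,\partial_v\varphi\,dx:\ \varphi\in C_c^\infty(B_1),\ \|\varphi\|_{C^2}\le1\Big\}.$$

This is positive exactly when no direction of $K$ is redundant on $B_1$, so it imposes no regularity on $f$.

Let $\mathcal M(\alpha,A,\tau)$ be the set of models (1) such that $\operatorname{tun}(F,K)\ge\tau$ and the stimulus has a density on $B_4$ with

$$p\ge1/A,\qquad\|p\|_{C^\alpha(B_4)}\le A.$$

Nothing is assumed about the stimulus outside $B_4$. The minimax error is

$$\mathcal R_N\equiv\inf_{\hat K}\ \sup_{\mathcal M(\alpha,A,\tau)}E\operatorname{Error}(\hat K).$$

We write $\mathcal F$ for the unitary Fourier transform and $z(D)$ for the Fourier multiplier with symbol $z(\xi)$. The spectrum of $y$ is the support of $\mathcal Fy$, and $\langle g,y\rangle$ is the integral of $y$ against a function or measure $g$. The notation $\lesssim$ hides constants independent of $N$ and of the model in $\mathcal M$. Throughout, $N$ is large.

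Section 3 gives the convergence results and defines the estimator. Section 4 gives the lower bounds, and section 5 lists what remains open. Proofs are in the appendix.

## 3. Calibrated spike-triggered averaging

For $\varphi\in C_c^\infty(B_1)$, the vector $\int F\nabla\varphi=E[Y\nabla\varphi(x)/p(x)]$ is a weighted spike-triggered average, and it lies in $K$. This use of test functions is due to Delyon and Portier (2013).

By the Arzelà–Ascoli theorem, we can choose $\varphi_1,\dots,\varphi_I$ among the test functions in the definition of $\operatorname{tun}$ so that each of the others has its gradient within $\tau/2$ of some $\nabla\varphi_j$ in $L^1$. On $\mathcal M$, the matrix

$$\Gamma\equiv\Big[\int F\nabla\varphi_1,\ \dots,\ \int F\nabla\varphi_I\Big] \tag{2}$$

then has column space $K$ and $m$th singular value at least $\tau/2$.

The difficulty is the bias caused by estimating $p$. Informally, we deal with it as follows. The spectrum of $F$ lies in $K$, so only the frequencies of the density error near $K$ matter. With $N$ samples we can cancel this error on a set of frequencies of volume almost $N$. To compare two candidate subspaces, we spend this budget on frequencies which vary slowly in the direction in which the candidates differ.

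If the remaining bias is large, then $F$ must oscillate quickly in that direction, and the oscillation supplies a more sensitive test function. The new test function has its own bias, so we repeat the argument. Each repetition gains a power of $N$ in sensitivity, so the process stops after a bounded number of steps. We call the resulting estimator $\hat K_C$.

### 3.1. Asymptotics

**Theorem 1 (Convergence rate of $\hat K_C$).** *Let $A,\tau>0$. If $\alpha>\alpha_m$, then*

$$\sup_{\mathcal M(\alpha,A,\tau)}E\operatorname{Error}(\hat K_C)\lesssim N^{-1/2}.$$

*If $0<\alpha\le\alpha_m$, then for each $\gamma<\alpha/(2\alpha_m)$ the estimator can be tuned so that this supremum is $\lesssim N^{-\gamma}$.*

For example, a Lipschitz density is enough for any cell with one or two features. The dependence of the estimator on $\tau$ and on the choice of ball can be removed, which gives a direct counterpart of Paninski's two theorems.

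**Corollary 2 (One estimator for all nonlinearities).** *Let $\alpha>\alpha_m$. There is an estimator, depending only on $d,m,\alpha$, with the following property. Suppose that $p$ is positive and locally $C^\alpha$ on $\mathbb R^d$, that $f$ is measurable, and that $F$ is not almost everywhere a function of the projection onto a proper subspace of $K$. Then the error is $O_P(N^{-1/2})$.*

### 3.2. Computation

Set $s=\alpha_m$ if $\alpha>\alpha_m$, and otherwise take any $s\in(0,\alpha)$. The target accuracy is

$$\delta\equiv N^{-s/(2\alpha_m)}\ge N^{-1/2}.$$

For a small constant $\kappa>0$, specified in the appendix, put

$$R=N^\kappa,\qquad R_k=3^kR,\qquad Q=R^{2d+3},\qquad M=NR^{-2d-2},\qquad\lambda_0=M^{1/m}.$$

Let $L$ be the largest number of the form $2^j\lambda_0$ with $L^{-s}\ge Q^2\delta$. Fix positive integers $j_*,k_*$, independent of $N$, with $Q^{3j_*}\ge N^{10}$ and $Q^{k_*}\ge N^3$.

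Let $\theta$ be a smooth nonincreasing function of the norm of its argument, equal to 1 for norms at most 1 and to 0 for norms at least 2. Write $\theta_\lambda(\xi)=\theta(\xi/\lambda)-\theta(2\xi/\lambda)\ge0$. Split the sample into a sufficiently large constant number of blocks, each of size $n\asymp N$.

*Step 1: pilot estimates.* Let $\eta$ be a smooth probability density supported in $B_1$, and let $\ell=N^{-3/\min(\alpha,1)}$. Add to each stimulus independent noise with density $\eta_\ell=\ell^{-d}\eta(\cdot/\ell)$.

From one block, form the kernel density estimate $\hat p$ with kernel $\eta$ and bandwidth $N^{-1/(4d+8l)}$, where $l=\lceil\alpha\rceil+d$. From a second block, form the matrix $\tilde\Gamma$ with columns $n^{-1}\sum_iY_i\nabla\varphi_j(x_i)/\hat p(x_i)$.

Take a fixed $\ell N^{-3}$-net of $m$-dimensional subspaces, of cardinality $N^{O(1)}$. Let $\mathcal V$ consist of its members within distance $1/4$ of the leading $m$-dimensional left singular space of $\tilde\Gamma$.

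*Step 2: frequency bands.* Steps 2–5 are carried out once for each pair $V_0,V_1\in\mathcal V$ at distance $\Delta\ge\delta$. Write $P_i=P_{V_i}$ and $\Sigma_i(t)=\{\xi:|P_i^\perp\xi|\le t\}$.

Choose a unit vector $e_0\perp V_0$ with $|P_1e_0|=\Delta$, and set $v=P_1e_0/\Delta$ and $e_1=e_0-\Delta v$. Since $\Delta\le1/2$,

$$e_i\perp V_i,\qquad|e_i|\le1,\qquad|P_iv|\ge1/2\qquad(i=0,1). \tag{3}$$

With $\lambda$ running over $2\lambda_0,4\lambda_0,\dots,L$, define

$$H(\xi)=\theta(\xi/\lambda_0)+\sum_\lambda\theta_\lambda(\xi)\,\theta(\lambda^{m-1}v\cdot\xi/M),$$

$$\Pi(\xi)=H(\xi)\Big(1-\prod_{i=0,1}\big(1-\theta(P_i^\perp\xi/R^2)\big)\Big).$$

A *band* is a pair $b=(\lambda,\nu)$ with $\nu\le4\lambda$ and $u\equiv\lambda^{m-1}\nu/M\in\{2,4,8,\dots\}$. There are $O(\log^2N)$ bands. Telescoping gives

$$\theta(\xi/L)-H(\xi)=\sum_b\theta_\lambda(\xi)\theta_\nu(v\cdot\xi). \tag{4}$$

For $k\le k_*$ put

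$$\psi_{b,k}(\xi)=\theta_\lambda(\xi)\,\theta_\nu(v\cdot\xi)\prod_{i=0,1}\theta(P_i^\perp\xi/R_k),\qquad W_{b,k}(\xi)=\frac{\nu\,\psi_{b,k}(\xi)}{\mathrm i\,v\cdot\xi}.$$

The operator $W_{b,k}(D)$ is real, and $\partial_vW_{b,k}(D)=\nu\psi_{b,k}(D)$.

*Step 3: calibration.* Fix $\chi\in C_c^\infty(B_2)$ equal to 1 on $B_1$. A block defines random signed measures by

$$\langle\hat\mu,y\rangle=\frac1n\sum_iY_i\frac{\chi y}{\hat p}(x_i),\qquad\langle\hat\rho,y\rangle=\frac1n\sum_i\frac{\chi y}{\hat p}(x_i)-\int\chi y.$$

Using different blocks for $\hat\mu,\hat\rho_0,\hat\rho_1,\dots$, set

$$\hat\omega_0=1,\qquad\hat\omega_{j+1}=1-\Pi(D)(\hat\omega_j\hat\rho_j),\qquad\hat G=\hat\omega_{j_*}\hat\mu. \tag{5}$$

This is a version of the higher-order bias correction of Robins *et al* (2008), restricted to the support of $\Pi$. Let $\hat\Gamma$ be (2) with $\hat G$ in place of $F$.

*Step 4: new test functions.* A *path* consists of a function $a_0$, which is a coordinate of some $\nabla\varphi_j$, followed by bands $b_1,\dots,b_k$ with $k\le k_*$. Along a path define

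$$\hat a_0=a_0,\qquad\hat g_k=\hat a_k\hat G,\qquad\hat a_{k+1}=\hat a_k\cdot W_{b_{k+1},k}(D)\hat g_k. \tag{6}$$

In each product, the two factors are computed from disjoint sets of blocks.

Let $w(\xi)=(\lambda_0+|\xi|)^{-s}$ and $Z_i=\{|\xi|\le2L\}\cap\Sigma_i(R_k)\setminus\Sigma_{1-i}(R_k)$. With $\hat g_k'$ an independent copy of $\hat g_k$, the statistics of the path are

$$\hat q_i=\langle\hat g_k,(w^21_{Z_i})(D)\hat g_k'\rangle,\qquad\hat q_b=\lambda^{-2s}\langle\hat g_k,\psi_{b,k}(D)\hat g_k'\rangle,\qquad\hat T_i=\langle\hat G,\partial_{e_i}\hat a_k\rangle.$$

Each of these, and each entry of $\hat\Gamma$, is replaced by its median over a large odd constant number of independent repetitions. All pairs and paths use the same blocks.

*Step 5: comparing $V_0$ with $V_1$.* For each $a_0$, start with $k=0$ and $J_0=1$. Apply the first applicable rule, with threshold $t_k=(Q\delta J_k)^2$.

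- **(a)** If $\max(\hat q_0,\hat q_1)\ge t_k$, select the $V_i$ with the larger $\hat q_i$.
- **(b)** If $\hat q_b\ge t_k$ for some band, append the first such band to the path. Set $J_{k+1}=\nu\lambda^{2s}\hat q_b$, and repeat with $k+1$.
- **(c)** If $k\ge1$, select the $V_i$ with the smaller $|\hat T_i|$.
- **(d)** If $k=0$, call $a_0$ *quiet*.

The first $a_0$ which is not quiet decides the comparison. If all are quiet, the $V_i$ with the smaller $\|P_i^\perp\hat\Gamma\|$ wins. Ties, paths reaching length $k_*$ and undefined cases are resolved by any fixed rule.

*Step 6: output.* Let $\operatorname{rad}(V)$ be the maximum of $\delta$ and the distances from $V$ to the subspaces which beat it. Then $\hat K_C$ minimizes $\operatorname{rad}$ over $\mathcal V$. This way of turning tests into an estimator follows Le Cam (1973) and Birgé (2006).

## 4. Lower bounds

The condition on $p$ in theorem 1 cannot be relaxed to any smaller exponent.

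**Theorem 3 (Global minimax lower bound).** *Let $\alpha>0$. If $A$ is large enough and $\tau$ is small enough, depending on $d,m,\alpha$, then*

$$\mathcal R_N\gtrsim N^{-\gamma_0},\qquad\gamma_0=\min\Big\{\frac12,\ \frac{2\alpha}{m},\ \frac{2\alpha}{2\alpha+m-1}\Big\}.$$

*If $m\le2$ and $\alpha=\alpha_m$, then $\mathcal R_N\gtrsim N^{-1/2}(\log N)^{3/4}$. Both bounds allow randomized estimators.*

The proof hides a rotation of $K$ in correlated fine-scale perturbations of $f$ and $p$. The method comes from Ritov and Bickel (1990) and Robins *et al* (2009). Since $\gamma_0<1/2$ exactly when $\alpha<\alpha_m$, theorems 1 and 3 combine as follows.

**Corollary 4 (Sharp threshold).** *Take $A,\tau$ as in theorem 3. For every $m$, $\mathcal R_N\asymp N^{-1/2}$ if $\alpha>\alpha_m$, while $N^{1/2}\mathcal R_N$ grows at least like a power of $N$ if $\alpha<\alpha_m$. For $m\le2$,*

$$\mathcal R_N=N^{-\min\{1/2,\,2\alpha/m\}+o(1)}\quad\text{for all }\alpha>0,$$

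*and $\mathcal R_N\lesssim N^{-1/2}$ if and only if $\alpha>m/4$.*

## 5. Conclusion and directions for future work

Smoothness of the nonlinearity can be traded entirely for smoothness of the stimulus density, and the amount required depends only on the number of features.

For $m\ge3$, our bounds locate the threshold but do not determine the exponent below it. At the threshold they give only $\mathcal R_N=N^{-1/2+o(1)}$. Unlike Paninski's theorem 8, theorem 1 supplies no limit distribution, and it makes no claim about the $\phi$-divergence estimator itself. Finally, $\hat K_C$ searches a very large net and has large constants. A practical estimator with the same guarantee would be valuable.

## Appendix A. Proofs

### A.1. $\hat K_C$

*Analytic facts.* Fix $s'$ with $\max(s,\lceil\alpha\rceil-1)<s'<\alpha$. We use the standard facts (Triebel 1983, chapter 2) that $C^{s'}$ is an algebra and that, for the Sobolev spaces $H^{\pm s}$ and for $\lambda\ge1$,

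$$\|ry\|_{H^{\pm s}}\lesssim\|r\|_{C^{s'}}\|y\|_{H^{\pm s}},\qquad\|r-\theta(D/\lambda)r\|_\infty\lesssim\lambda^{-s'}\|r\|_{C^{s'}}. \tag{7}$$

Write $\|y\|_{w,Z}=\|w1_Z\mathcal Fy\|_2$, omitting $Z$ when it is $\mathbb R^d$. Dilating the first inequality by $\lambda_0\ge1$ gives

$$\|ry\|_w\lesssim\|r\|_{C^{s'}}\|y\|_w. \tag{8}$$

If $\vartheta$ is a Schwartz function and $U$ is any linear map, then $\vartheta(UD)$ is convolution with a measure whose total variation is bounded independently of $U$. Hence the operators $W_{b,k}(D)$ and $R^{-1}\partial_{e_i}W_{b,k}(D)$ have norm $O(1)$ on $L^2$ and $L^\infty$. Similarly, $H(D)$ and $\Pi(D)$ have norm $O(\log N)$ on $L^\infty$ and $C^{s'}$. Their symbols lie in $[0,1]$.

By (3), the set $\{|\xi|\le2\lambda,\ |v\cdot\xi|\le2\nu\}\cap\Sigma_i(t)$ has volume $\lesssim\lambda^{m-1}\nu t^{d-m}$. Thus

$$|\operatorname{supp}\Pi|\lesssim MR^{2d}\log N\lesssim N/R,\qquad|\operatorname{supp}\psi_{b,k}|\lesssim uN. \tag{9}$$

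*Reduction to $K\in\mathcal V$.* After noise is added, the stimulus density on $B_3$ is $p*\eta_\ell$, which satisfies the same bounds as $p$. The firing probability there is

$$\frac{(Fp)*\eta_\ell}{p*\eta_\ell}=F*\eta_\ell+O(N^{-3}).$$

The function $F*\eta_\ell$ depends only on $P_Kx$ and is $O(1/\ell)$-Lipschitz. If $K'$ is the net point nearest to $K$, this firing probability is therefore within $O(N^{-3})$ of $F'(x)=(F*\eta_\ell)(P_{K'}x)$ on $B_3$.

The estimator ignores data outside $B_3$. Replacing the firing probability by $F'$ changes the law of the remaining data by $O(N^{-2})$ in total variation. Also, the matrices (2) for $F$ and $F'$ differ by $o(1)$. We may thus assume that (1) holds for the perturbed stimuli, that $K$ is in the net, and that $\Gamma$ has $m$th singular value at least $\tau/4$.

The bias of $\hat p$ in $C^{s'}(B_2)$ is at most a constant times the bandwidth to the power $\alpha-s'$. Moreover $E\|\hat p-E\hat p\|^2_{H^l(B_2)}\lesssim N^{-3/4}$. By Sobolev embedding and Markov's inequality, there is $c_0=c_0(d,\alpha,s')\in(0,1/8]$ such that

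$$\|\hat p-p\|_{C^{s'}(B_2)}\lesssim N^{-c_0}$$

with probability $1-O(N^{-1/2})$. On this event, the conditional mean of $\tilde\Gamma$ is $\Gamma+O(N^{-c_0})$ and its variance is $O(1/N)$. So $K\in\mathcal V$ with conditional probability $1-O(1/N)$. We condition from now on on the first two blocks, and assume both events.

Choose $\kappa$ so small that $Q^4\le N^{c_0}$ and $L\ge2\lambda_0$. This is possible because $\delta^{-1/s}=N^{1/(2\alpha_m)}$ and $2\alpha_m<m$. Since $\alpha_m\ge m/4$ and $2s\le m$, we have

$$L^{-s}\asymp Q^2\delta,\qquad\delta^{-m/s}\le N^2,\qquad\lambda_0^{-2s}\le\delta N/M=Q\delta/R. \tag{10}$$

*Expectations.* Removing a hat from an object in steps 3 and 4 denotes its expectation in a single repetition; $\Gamma$ keeps its meaning in (2). By independence, the expectations obey the recursions (5) and (6).

In particular, $\rho=\chi(p/\hat p-1)$ and $\|\rho\|_{C^{s'}}\lesssim Q^{-4}$. So $y\mapsto\Pi(D)(\rho y)$ has norm at most $Q^{-3}$ on $C^{s'}$. It follows that $\omega_j=1+O(Q^{-3})$ and $\omega_{j_*}-\omega_{j_*+1}=O(N^{-10})$ in that space.

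Put $r=(1+\rho)\omega_{j_*}-1$ and $\rho_*=\rho\omega_{j_*}$. Then $G=F(1+r)$ on $B_1$. By (5), and because $\rho_*$ is supported in $B_2$,

$$r=(1-\Pi(D))\rho_*+O_{L^\infty}(N^{-10}),\qquad\|\rho_*\|_{C^{s'}}+\|\rho_*\|_{H^s}\lesssim Q^{-4},\qquad\|r\|_{C^{s'}}\lesssim Q^{-3}. \tag{11}$$

Along any path, $a_k$ is smooth and supported in $B_1$, and both $a_k$ and $g_k=Ga_k$ are $O(1)$ in $L^\infty$.

**Lemma A1 (Sampling error).** *Along a path put $\sigma_0=1$ and $\sigma_{k+1}=\sigma_k^2\sqrt u$, where $u$ belongs to the band $b_{k+1}$. In a single repetition, each of the bounds*

$$|\hat q-q|\le q/10+O(R^{d+2}\sigma_k^2\delta^2)\quad(q=q_0,q_1,q_b),\qquad|\hat T_i-T_i|\le R^2\sigma_k\delta \tag{12}$$

*fails with probability $O(R^{-2})$.*

*Proof.* Say that a random signed measure $\hat g$ has *level* $\sigma$ if its mean has a density bounded by $\sigma$ and

$$\operatorname{var}\langle\hat g,y\rangle\le\sigma^2\|y\|_2^2/N$$

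for all bounded integrable $y$. For a random function, require also that $\sup_xE\hat g(x)^2\le\sigma^2$. The measures $\hat\mu$ and $\hat\rho_j$ have level $O(1)$. We use two rules.

First, let a function $\hat a$ and an independent measure or function $\hat g$ have levels $\sigma$ and $\sigma'$. Then their product has level $O(\sigma\sigma')$, because

$$\operatorname{var}\langle\hat a\hat g,y\rangle=E\operatorname{var}(\langle\hat g,\hat ay\rangle\mid\hat a)+\operatorname{var}\langle\hat a,gy\rangle\le2\sigma^2\sigma'^2\|y\|_2^2/N.$$

Second, if $\hat g$ has level $\sigma$, Plancherel's theorem gives

$$\operatorname{var}\big(z(D)\hat g(x)\big)\lesssim\sigma^2\|z\|_2^2/N,\qquad\operatorname{var}\langle z(D)\hat g,y\rangle\le\sigma^2\|z\|_\infty^2\|y\|_2^2/N.$$

By these rules, (9) and induction, $\hat\omega_j$ and $\hat G$ have level $O(1)$, and

$$\sup_xE(\hat\omega_j(x)-1)^2\lesssim1/R. \tag{13}$$

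In the same way, $\hat a_k$ and $\hat g_k$ have level $O(\sigma_k)$. By Leibniz's rule, $\partial_{e_i}\hat a_k$ has level $O(R\sigma_k)$. Since $\hat T_i=\langle\hat G\,\partial_{e_i}\hat a_k,1_{B_1}\rangle$, its variance is $\lesssim R^2\sigma_k^2/N$. Chebyshev's inequality gives the second bound in (12).

Each $\hat q$ has the form $\langle\hat g_k,z(D)\hat g_k'\rangle$. Here $z$ is even, $0\le z\lesssim w^2$, and $z$ is supported in $\{|\xi|\le2L\}\cap\Sigma_i(2R_k)$ for some $i$. By (10) and $L\le\delta^{-1/s}$,

$$\|z\|_\infty\lesssim1\le N\delta^2,\qquad\|z\|_2^2\lesssim R^d(1+L^{m-4s})\lesssim R^dN^2\delta^4.$$

Condition on $\hat g_k'$, and recall that both measures are supported in $B_1$. Using $\|z(D)g_k\|_2^2\le\|z\|_\infty q$, we find

$$\operatorname{var}\hat q\lesssim\frac{\sigma_k^2\|z\|_\infty q}{N}+\frac{\sigma_k^4\|z\|_2^2}{N^2}\lesssim\sigma_k^2\delta^2q+R^d\sigma_k^4\delta^4.$$

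Chebyshev's inequality at $R$ standard deviations, followed by the arithmetic–geometric mean inequality, gives the first bound. □

The next three lemmas concern a pair containing $K$. We take $K=V_0$. The case $K=V_1$ is identical, by the symmetry of (3).

**Lemma A2 (Bias).** *For every path of length $k$:*

1. *$q_1^{1/2}\lesssim Q^{-3}q_0^{1/2}+Q\delta/R$.*
2. *If $J\ge1$, and $q_0$ and all the $q_b$ are at most $2(Q\delta J)^2$, then $|T_0|\lesssim RQ^{-2}\delta J$.*
3. *If this hypothesis holds with $k=0$ and $J=1$, then $|\langle G-F,a_0\rangle|\lesssim\delta$ and $\|(\theta(D/L)-\Pi(D))(Fa_0)\|_2^2\lesssim1/R$.*

*Proof.* By (6), $a_k=a_0c$, where $c=\prod_{j<k}W_{b_{j+1},j}(D)g_j$. The function $c$ is $O(1)$, and its spectrum lies in $\Sigma_0(\sum_{j<k}2R_j)=\Sigma_0(R_k-R)$. Also $\|\partial_{e_0}c\|_\infty\lesssim R$. Put

$$h=Fc\cdot\theta(2D/R)a_0.$$

Since $F$ depends only on $P_0x$, the spectrum of $h$ lies in $\Sigma_0(R_k)$. Since $a_0$ is a fixed Schwartz function,

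$$\|h\|_2\lesssim1,\qquad\|h-Fa_k\|_2+\|\partial_{e_0}h-F\partial_{e_0}a_k\|_2\lesssim N^{-9}. \tag{14}$$

In particular, $g_k=h+hr+O_{L^2}(N^{-9})$.

We claim that, for $i=0,1$ and any $y\in L^2$ with spectrum in $\Sigma_i(2R_k)$,

$$\|yr\|_{w,\Sigma_i(2R_k)}\lesssim(Q\delta/R)\|y\|_2. \tag{15}$$

Only the part $\theta(P_i^\perp D/(4R_k))r$ of $r$ contributes to the left side. On the support of this cutoff, $\Pi=H$. Moreover $1-H=(1-H)(1-\theta(2\xi/\lambda_0))$. By (7) and (11), this part of $r$ is therefore $O(\lambda_0^{-s})$ in $L^\infty$. Since $w\le\lambda_0^{-s}$, the claim follows from (10). Taking $y=h$ gives

$$\|g_k-h\|_{w,\Sigma_0(2R_k)}\lesssim Q\delta/R. \tag{16}$$

For part 1, write $h=y+y'$ with $y=\theta(P_1^\perp D/R_k)h$. The transform of $h$ vanishes on $Z_1$, and (15) with $i=1$ applies to $y$. The transform of $y'$ vanishes outside $Z_0\cup\{|\xi|>2L\}$ and is dominated by $|\mathcal Fh|$. By (8), (11) and (16),

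$$\|y'r\|_w\lesssim Q^{-3}\big(\|h\|_{w,Z_0}+L^{-s}\big)\lesssim Q^{-3}\big(q_0^{1/2}+Q^2\delta\big).$$

Since $q_1^{1/2}=\|g_k\|_{w,Z_1}$, part 1 follows.

For part 2, note that $\theta(\xi/L)-H$ equals $\sum_b\psi_{b,k}$ on $\Sigma_0(R_k)\cap\Sigma_1(R_k)$, by (4). On the rest of $\Sigma_0(R_k)$ it is at most $1_{Z_0}$. Also $w\asymp\lambda^{-s}$ on the support of $\psi_{b,k}$. Hence (16) gives

$$\int w^2\big(\theta(\xi/L)-H\big)|\mathcal Fh|^2\lesssim q_0+\sum_bq_b+(Q\delta/R)^2\lesssim(Q\delta J\log N)^2. \tag{17}$$

On the spectrum of $h$ we have $\Pi=H$. The symbol $1-H$ vanishes for $|\xi|\le\lambda_0$, and elsewhere $w\asymp(1+|\xi|)^{-s}$. Therefore

$$\|(1-\Pi(D))h\|_{H^{-s}}\lesssim L^{-s}+Q\delta J\log N\lesssim Q^2\delta J. \tag{18}$$

Now $\langle F,\partial_{e_0}a_k\rangle=0$ because $e_0\perp K$. So $T_0=\langle r,F\partial_{e_0}a_k\rangle$. By (11) and (14),

$$T_0=\langle\rho_*,(1-\Pi(D))\partial_{e_0}h\rangle+O(N^{-8}).$$

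Since $|e_0\cdot\xi|\le R_k$ on the spectrum of $h$, (11) and (18) bound this by a constant times $RQ^{-2}\delta J$.

The same argument without the derivative proves the first assertion of part 3. The second follows from (14) and (17), since $w\gtrsim Q^2\delta$ for $|\xi|\le2L$. □

**Lemma A3 (Correct comparisons).** *Suppose that (12) holds for the medians along all paths. Then, for every $a_0$ which is not quiet, step 5 stops before length $k_*$ and selects $K$.*

*Proof.* We first show that every application of rule (b) gives

$$J_{k+1}\ge Q\,u\,J_k^2. \tag{19}$$

If $m=1$, the rule is never applied. Indeed, on the support of $\psi_{b,k}$ we would have $|v\cdot\xi|\ge M$, while

$$|v\cdot\xi|=|(e_0-e_1)\cdot\xi|/\Delta\le4R_kN^{1/2}=o(M).$$

So every $\psi_{b,k}$ vanishes.

If $m\ge2$, then $\lambda^{2s}\delta^2=(\lambda^{m-1}/N)^{2s/(m-1)}\ge\lambda^{m-1}/N$, since both the base and the exponent are at most 1. Thus

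$$J_{k+1}\ge\nu\lambda^{2s}Q^2\delta^2J_k^2\ge Q^2(uM/N)J_k^2,$$

which gives (19).

By induction, along the selected path, $J_k\ge Q^k$ and $\sigma_k^2\le J_k$. So (12) becomes

$$|\hat q-q|\le q/10+o(t_k). \tag{20}$$

Let $b=(\lambda,\nu)$ be the band appended at step $k$, and write $W=W_{b,k}(D)$. Put $E_0=1$ and $E_{k+1}=\langle g_k,\psi_{b,k}(D)g_k\rangle=\lambda^{2s}q_b$. By (20),

$$0.8J_{k+1}\le\nu E_{k+1}\le1.2J_{k+1}.$$

In particular $J_{k+1}\lesssim L\le N^2$, so length $k_*$ is never reached.

Since $|W_{b,k}|^2\le4\psi_{b,k}$, we have $\|Wg_k\|_2\le2E_{k+1}^{1/2}$. It follows that $\|a_k\|_2^2\lesssim E_k$ for each $k$, and hence that $E_{k+1}\le\|g_k\|_2^2\lesssim E_k$. Next,

$$\partial_va_{k+1}=(\partial_va_k)\,Wg_k+\nu\,a_k\,\psi_{b,k}(D)g_k.$$

The functions $Wg_k$ and $a_k$ are $O(1)$ in $L^\infty$, so

$$\|\partial_va_{k+1}\|_2\lesssim\|\partial_va_k\|_2+\nu E_{k+1}^{1/2}.$$

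Induction, using $E_{k+1}\lesssim E_k$, gives $\|\partial_va_k\|_2\lesssim J_kE_k^{-1/2}$. Pairing the formula for $\partial_va_{k+1}$ with $G$, we obtain

$$\langle G,\partial_va_{k+1}\rangle=\nu E_{k+1}+O\big(J_kE_k^{-1/2}E_{k+1}^{1/2}\big)\ge0.8J_{k+1}-O(J_k)\ge J_{k+1}/2. \tag{21}$$

Suppose that the path stops by rule (a). By lemma A2(1) and (20), $\hat q_1\le o(q_0+t_k)$. If $V_1$ were selected, then $\hat q_1\ge\max(\hat q_0,t_k)\gtrsim q_0+t_k$, a contradiction.

Suppose that it stops by rule (c). By (20), the hypothesis of lemma A2(2) holds with $J=J_k$, so $T_0=o(\delta J_k)$. By (21),

$$T_0-T_1=\Delta\langle G,\partial_va_k\rangle\ge\delta J_k/2.$$

The errors in $\hat T_0$ and $\hat T_1$ are at most $R^2J_k^{1/2}\delta$. This is $o(\delta J_k)$, since $J_k\ge Q\ge R^7$. Hence $|\hat T_0|<|\hat T_1|$. □

In the quiet case, a direct union bound over $\mathcal V$ would cost a logarithm. The next lemma avoids this by showing that the leading noise term is common to all comparisons.

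**Lemma A4 (Common noise).** *For each $a_0$ and each repetition there is a random variable $\zeta$, not depending on the pair, with $E\zeta^2\lesssim1/N$ and the following property. For every pair satisfying the hypothesis of lemma A2(3),*

$$E\big(\langle\hat G-G,a_0\rangle-\zeta\big)^2\lesssim1/(NR).$$

*Proof.* Let $j=j_*-1$, $y=\Pi(D)(a_0\mu)$ and $y_*=\theta(D/L)(Fa_0)$. Since $a_0\mu=Fa_0(1+\rho)$, we have $\|y\|_2\lesssim1$, and lemma A2(3) gives $\|y-y_*\|_2^2\lesssim1/R$. By (5),

$$\langle\hat G-G,a_0\rangle=\langle\hat\mu-\mu,a_0\hat\omega_{j+1}\rangle-\langle\hat\rho_j-\rho,\hat\omega_jy\rangle-\langle\hat\omega_j-\omega_j,\rho y\rangle.$$

Take $\zeta=\langle\hat\mu-\mu,a_0\rangle-\langle\hat\rho_j-\rho,y_*\rangle$. By independence and the level bounds, the second moment of the difference is at most a constant times

$$N^{-1}\big(E\|a_0(\hat\omega_{j+1}-1)\|_2^2+E\|\hat\omega_jy-y_*\|_2^2+\|\rho y\|_2^2\big).$$

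By (13) and $\|\rho\|_\infty\lesssim Q^{-4}$, this is $\lesssim1/(NR)$. □

*Proof of theorem 1.* Consider the bounds (12) for all pairs containing $K$ and all paths. Consider also the bounds

$$|\langle\hat G-G,a_0\rangle-\zeta|\le N^{-1/2}$$

for all pairs and $a_0$ satisfying the hypothesis of lemma A2(3). That hypothesis is nonrandom under our conditioning.

There are at most $N^C$ bounds in all, with $C$ independent of the number of repetitions. Each fails in one repetition with probability $O(1/R)$. With $2n_0+1$ repetitions, it fails in a majority of them with probability $O(R^{-n_0})$. For a large constant $n_0$, with probability $1-O(1/N)$, every bound therefore holds in a majority of repetitions. We work on this event.

Let $\zeta_*$ be the maximum of $|\zeta|$ over the boundedly many $a_0$ and repetitions. Then $E\zeta_*\lesssim N^{-1/2}$.

Suppose that $V$ beats $K$. By lemma A3, every $a_0$ is quiet for this pair. By (12), the hypothesis of lemma A2(3) then holds for every $a_0$. Thus $\|\hat\Gamma-\Gamma\|\lesssim\delta+\zeta_*$. Since $\|P_V^\perp\hat\Gamma\|\le\|P_K^\perp\hat\Gamma\|$ and $P_K^\perp\Gamma=0$,

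$$\frac\tau4\|P_V-P_K\|\le\|P_V^\perp\Gamma\|\le2\|\hat\Gamma-\Gamma\|.$$

Hence $\operatorname{rad}(K)\lesssim\delta+\zeta_*$.

Either $\hat K_C$ is within $\delta$ of $K$, or one of the two beats the other. In both cases,

$$\operatorname{Error}(\hat K_C)\le\max\{\operatorname{rad}(\hat K_C),\operatorname{rad}(K)\}=\operatorname{rad}(K).$$

The error never exceeds 1, and the excluded events have probability $O(N^{-1/2})$. So $E\operatorname{Error}(\hat K_C)\lesssim\delta$. The choice of $s$ gives both assertions. □

*Proof of corollary 2.* Fix a sequence $\varphi_j\in C_c^\infty(\mathbb R^d)$ whose gradients are $L^1$-dense among the gradients of such functions. Let $\Gamma_I$ be (2) for the first $I$ of them.

If a nonzero $v\in K$ were orthogonal to all columns of all $\Gamma_I$, then $\partial_vF=0$ as a distribution, contrary to the hypothesis. So there is a first $I_0$ for which $\Gamma_{I_0}$ has rank $m$.

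For each $I$, rescale the stimulus so that $\varphi_1,\dots,\varphi_I$ are supported in $B_1$, and apply section 3.2. This gives an estimator $\hat K_I$ and, in the original units, a pilot $\tilde\Gamma_I=\Gamma_I+O_P(N^{-c_0})$. The proof of theorem 1 used the tuning condition only through the $m$th singular value of $\Gamma$. Hence $\hat K_{I_0}$ has error $O_P(N^{-1/2})$.

Output $\hat K_{\hat I}$, where $\hat I$ is the first $I\le N$ for which the $m$th singular value of $\tilde\Gamma_I$ exceeds $1/\log N$. If there is none, output any fixed subspace. Then $P(\hat I=I_0)\to1$. □

### A.2. Lower bounds

*Proof of theorem 3.* Notation introduced here is local to this proof. Code the response as $y=2Y-1$, with conditional mean $U=2F-1$. Let $p_0$ be uniform on $\Omega=[-4,4]^d$. For $0\le t\le1$ put

$$U_t(x)=c\,(x_1^2+\dots+x_{m-1}^2+x_m+t\,x_{m+1}),$$

with $c>0$ so small that $|U_t|\le1/4$ on $\Omega$. Truncate $U_t$ to $[-1/4,1/4]$ elsewhere.

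Its subspace $K_t$ is at distance $\asymp t$ from $K_0$. For every unit $v\in K_t$, $\partial_vU_t$ is a nonzero affine function on $B_1$. By compactness, the tuning of these models is at least some $2\tau_0>0$. We take $\tau\le\tau_0$.

It suffices to find priors on $\mathcal M$, with subspaces $K_0$ and $K_t$, whose laws for the $N$ observations are within $1/2+o(1)$ in total variation. The usual reduction to testing then gives $\mathcal R_N\gtrsim t$.

The models $(p_0,U_0)$ and $(p_0,U_t)$ have squared Hellinger distance $O(t^2)$ per observation. This gives the bound $N^{-1/2}$.

*Random perturbations.* Let $k\in\{m-1,m\}$, $k\ge1$, and $u=(x_1,\dots,x_k)$. Choose a smooth $\beta$ supported in $[-1,1]^k$ with $\sum_{z\in\mathbb Z^k}\beta(u-z)^2=1$. With independent uniform signs $\sigma_{h,z}$, set

$$S_h(u)=\sum_z\sigma_{h,z}\,\beta(u/h-z).$$

Then $ES_h=0$ and $ES_h^2=1$. Both $\|S_h\|_\infty$ and $\|h^\alpha S_h\|_{C^\alpha}$ are $O(1)$.

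For a finite set of scales $h$, with largest member $\bar h\to0$, and amplitudes $\epsilon_h$, put

$$a=\sum_h\epsilon_hS_h,\qquad b=\sum_hh^\alpha S_h,\qquad t=c^{-1}\sum_h\epsilon_hh^\alpha.$$

In each case below, $\|a\|_\infty\le1/4$, $\|b\|_\infty\to0$ and $\|b\|_{C^\alpha}\lesssim1$. The two priors are as follows.

- **Prior I** has density $p_0(1+b\,x_{m+1})$ and conditional mean $U_0+a$. Its subspace is $K_0$.
- **Prior II** has density $p_0$. Its conditional mean is $U_t$ if $k=m$, and $U_t+a$ if $k=m-1$. Its subspace is $K_t$.

The density conditions hold for large $A$. For each fixed bounded $\psi$, the integral $\int_{B_1}a\psi$ has mean zero and variance $O(\bar h^k)$. The functions $\partial_v\varphi$ in the definition of $\operatorname{tun}$ form a totally bounded set in $L^\infty$. So the tuning exceeds $\tau_0$ with prior probability tending to one. Conditioning the priors on $\mathcal M$ therefore changes the laws by $o(1)$, and we may compare the unconditioned priors.

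Under both priors, the observed $u_1,\dots,u_N$ are i.i.d. uniform and independent of the signs. We condition on them. Under prior I, given the signs, the rest of one observation has density

$$\Lambda=(1+b\,x_{m+1})\big(1+y(U_0+a)\big)$$

relative to the uniform law. Since $E[ab]=ct$, its average over the signs is $1+yU_t$. The corresponding average under prior II is the same.

Join two observations if $|u_i-u_j|_\infty<2\bar h$. Different components of this graph involve different signs, so they are conditionally independent. Isolated observations have the same law under the two priors. The expected number of edges is $O(N^2\bar h^k)$.

*The exponent $2\alpha/m$.* Take $k=m$, a single scale $h$, and a small constant $\epsilon_h$. The total variation distance is at most the probability that there is an edge, which is $O(N^2h^m)$. Taking $h$ to be a small multiple of $N^{-2/m}$ gives $t\asymp N^{-2\alpha/m}$.

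*The exponent $2\alpha/(2\alpha+m-1)$.* For $m=1$ there is nothing to prove. For $m\ge2$, take $k=m-1$, a single scale $h$, and a small constant $\epsilon_h$.

For fixed signs, the two one-observation densities are bounded below and differ by $O(h^\alpha)$. By convexity and subadditivity, the conditional squared Hellinger distance is at most $O(h^{2\alpha})$ times the number of non-isolated observations. Its expectation is $O(N^2h^{2\alpha+m-1})$. Taking $h$ to be a small multiple of $N^{-2/(2\alpha+m-1)}$ gives the claim.

*The threshold for $m\le2$.* Here $\alpha=m/4<1$. Take $k=m$, and use all dyadic $h$ with $N^{-19/10}\le h^m\le N^{-8/5}$. Their number is $n_*\asymp\log N$. For a small constant $c'$, put

$$\epsilon_h=c'\,n_*^{-1/4}N^{-1/2}h^{-m/4}.$$

Then $h^\alpha\le\epsilon_h$, $\sum_h\epsilon_h\to0$, and $t\asymp n_*^{3/4}N^{-1/2}$. The Hölder bound holds because

$$|b(u)-b(u')|\lesssim\sum_hh^\alpha\min(1,|u-u'|/h)\lesssim|u-u'|^\alpha.$$

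A component with three or more observations occurs with probability $O(N^3\bar h^{2m})=o(1)$. For a component of two observations with $|u-u'|_\infty=\varrho$, the two joint densities differ by $\operatorname{cov}(\Lambda,\Lambda')$, where the covariance is over the signs.

Expand $\Lambda$ and $\Lambda'$ in the orthonormal basis of products of distinct signs. Both have degree at most two. A nonconstant monomial contributes to the covariance only if all its bumps cover both points, which requires $2h>\varrho$ for each of its scales. Only boundedly many bumps of each scale cover a point. Since $h^\alpha\le\epsilon_h$ and the $\epsilon_h$ form a geometric sequence,

$$\operatorname{cov}(\Lambda,\Lambda')^2\lesssim\Big(\sum_{2h>\varrho}\epsilon_h\Big)^4\lesssim\sum_{2h>\varrho}\epsilon_h^4.$$

The joint density under prior II is bounded below, so this also bounds the squared Hellinger distance for the component. The sum over all pairs has expectation

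$$\lesssim N^2\sum_h\epsilon_h^4h^m=c'^4.$$

For small $c'$, the total variation distance is thus at most $1/2+o(1)$. Hence $\mathcal R_N\gtrsim N^{-1/2}(\log N)^{3/4}$. □
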